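# A Short Proof of the Logarithmic Bounds for Online Sum-Radii Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Sum-Radii Clustering, $n$ demands arrive in a metric space and must be covered on arrival by balls, each costing a fixed amount $f>0$ plus its radius. Koutris showed that the deterministic competitive ratio of this problem in general metric spaces is $\Theta(\log n)$. We give a short, self-contained proof. For the lower bound, an adversary in the $n$-dimensional space $\ell_\infty^n$ steps out of each new cluster along a new coordinate. Sorting the steps shows that no deterministic algorithm has ratio below $H_n=1+\frac12+\dots+\frac1n$. For the upper bound, a counting rule achieves ratio $7+6\log_2 n$ in every metric space, without linear programming or rounding of radii. Finally, we recover the known $\Omega(\log n)$ bounds for flexible clusters and, by a separate argument, for ternary trees and the Euclidean plane.

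**Keywords:** Clustering, Sum of Radii, Online Algorithms, Competitive Analysis, Parking Permit

## 1 Introduction

An online clustering algorithm has to choose the size of a cluster before it knows which demands will use it. Small clusters may have to be bought many times in one region, while a large cluster may never be used again. Sum-Radii Clustering models this tradeoff by charging each cluster a set-up cost plus its radius.

Charikar and Panigrahy [2] treated the offline problem with the primal-dual method, and Csirik et al. [4] obtained constant competitive ratios on the line. In his thesis on leasing problems, Koutris [6] proved that the deterministic ratio in general metric spaces is $\Theta(\log n)$ (Theorems 6.3.1 and 6.3.4 there). We regard this as the main theorem of the thesis, and it is the only one of its results that we aim to simplify. Fotakis and Koutris [5] later published it and extended the lower bound to the Euclidean plane.

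The lower bound in [5, 6] adapts Meyerson's adversary for Parking Permit [8] to a ternary tree. It groups clusters by cost, separates good subtrees from bad ones, and sums a recurrence over the levels. Naor, Umboh and Williamson [9] gave a compact analysis of a related Parking Permit instance, which normalizes the algorithm and compares it with one offline solution per permit type. Coester and Turoczy [3] determined the exact deterministic ratio of Parking Permit, with a lower bound by induction on the number of types. The upper bound in [5, 6] rounds the radii to powers of two and maintains a feasible solution of a dual linear program.

Our contribution is as follows.

- We prove a lower bound of $H_n$ in $\ell_\infty^n$ with a different adversary. The proof has no hierarchy of scales, no induction and no reduction from Parking Permit. We are not aware of an earlier appearance of this adversary or of the bound $H_n$.
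- We prove an upper bound of $7+6\log_2 n$ in every metric space. We replace the primal-dual algorithm by a counting rule, whose analysis is two applications of the triangle inequality.

Several ingredients are borrowed. Comparing the $k$-th largest cost with a $1/k$ fraction of the optimum is familiar from the analysis of greedy online Steiner trees [1], where the inequality runs the other way. The plan of the upper bound comes from [5, 6]: demands that arrive uncovered certify the optimum, and each pays for logarithmically many enlarged clusters. In particular, our Lemma 3.2.1 takes the place of dual feasibility. Choosing a radius from the amount of nearby demand is also reminiscent of Mettu and Plaxton [7].

Section 2 describes the model, and Section 3 contains the entire proof. Section 4 is not needed for the theorem. It recovers the lower bound for the other cluster models and the restricted spaces considered in [5, 6].

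## 2 Description of the Model

We are given a metric space $(M,d)$ and a set-up cost $f>0$. The cluster $C(p,r)=\{q\in M: d(p,q)\le r\}$ costs $f+r$, and its center may be any point of $M$. A sequence of $n$ demands, not necessarily distinct, is revealed one at a time. Each demand must be assigned immediately to an open cluster that contains it, and the algorithm may open clusters for this purpose. An open cluster never changes. This is the Fixed-Cluster model of [6].

We write $C_{ALG}$ for the cost of the online algorithm and $C_{OPT}$ for the least cost of covering all the demands. The competitive ratio is the supremum of $C_{ALG}/C_{OPT}$ over sequences of $n$ demands. The space $\ell_\infty^n$ is $\mathbb R^n$ with the maximum norm, and $e_1,\dots,e_n$ is its standard basis.

## 3 The Deterministic Approach

We begin with the lower bound and then give an algorithm that matches it up to a constant factor.

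### 3.1 A Lower Bound

The adversary leaves each cluster by a step just longer than its diameter. All steps use different coordinates, so many short steps still fit in one small cluster.

**Theorem 3.1.1.** *Every deterministic online algorithm for Sum-Radii Clustering in $\ell_\infty^n$ has competitive ratio at least $H_n$ on $n$ demands.*

*Proof.* Fix $\varepsilon>0$ and start with the demand $x_1=0$. When the algorithm assigns $x_i$ to a cluster of radius $r_i$, set
$$s_i=2r_i+2\varepsilon,\qquad x_{i+1}=x_i+s_ie_i .$$
The demands are $x_1,\dots,x_n$. Every demand after $x_i$ differs from it by $s_i>2r_i$ in coordinate $i$, and so lies outside the cluster of $x_i$. Hence the $n$ clusters are distinct, and $C_{ALG}\ge\sum_i(f+r_i)$.

Sort the steps as $s_{(1)}\ge\dots\ge s_{(n)}$ and fix $k\le n$. Cutting the sequence of demands at the $k-1$ longest steps leaves at most $k$ runs. The steps inside a run have length at most $s_{(k)}$ and use distinct coordinates. Thus the run lies in a cube of side $s_{(k)}$, which is a cluster of radius $s_{(k)}/2$, and
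$$C_{OPT}\le k\,\bigl(f+s_{(k)}/2\bigr).$$
Dividing by $k$ and summing over $k$ gives
$$H_n\cdot C_{OPT}\le\sum_{i=1}^n\bigl(f+s_i/2\bigr).\tag{3.1}$$
The right side is at most $C_{ALG}+n\varepsilon$. Since $C_{OPT}\ge f$ and $\varepsilon$ is arbitrary, the theorem follows. □

### 3.2 A Counting Algorithm

We scale the distances so that $f=1$. Call a demand *fresh* if no open cluster contains it when it arrives. The algorithm keeps the set $A$ of fresh demands seen so far.

**Algorithm.** A demand that is not fresh is assigned to any open cluster containing it. When a fresh demand $p$ arrives:

1. Add $p$ to $A$.
2. Choose a largest set $W_p\subseteq A$ such that $d(p,q)\le 2|W_p|$ for all $q\in W_p$.
3. Open $C(p,6|W_p|)$ and assign $p$ to it.

The set $\{p\}$ qualifies in step 2, so $|W_p|\ge1$. One can find $W_p$ by sorting $A$ by distance from $p$ and taking the longest prefix that qualifies. The algorithm does not need to know $n$.

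**Analysis.** From now on, $A$ denotes the final set of fresh demands.

**Lemma 3.2.1.** *It holds that $|A|\le C_{OPT}$.*

*Proof.* Consider an optimal cluster of radius $r$, and let $m=\lfloor r\rfloor+1$. Suppose that it receives an $m$-th fresh demand $p$. Its first $m$ fresh demands lie within $2r<2m$ of $p$, so they qualify in step 2 and $|W_p|\ge m$. The cluster opened at $p$ then has radius greater than $2r$ and contains the whole optimal cluster. Thus the optimal cluster receives at most $m\le 1+r$ fresh demands. Summing over the optimal clusters proves the lemma. □

**Lemma 3.2.2.** *Every $q\in A$ belongs to at most $1+\log_2|A|$ of the sets $W_p$.*

*Proof.* Suppose that $q\in W_p\cap W_{p'}$, where $p'$ arrives after $p$. Since $p'$ is fresh,
$$6|W_p|<d(p,p')\le d(p,q)+d(q,p')\le2|W_p|+2|W_{p'}| .$$
Hence $|W_{p'}|>2|W_p|$. The sizes of the successive sets containing $q$ therefore more than double, and they all lie between $1$ and $|A|$. □

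The two lemmas together give the upper bound.

**Theorem 3.2.3.** *The counting algorithm is $(7+6\log_2 n)$-competitive in every metric space.*

*Proof.* By Lemma 3.2.2, Lemma 3.2.1 and $|A|\le n$,
$$C_{ALG}=|A|+6\sum_{p\in A}|W_p|\le|A|\,\bigl(7+6\log_2|A|\bigr)\le(7+6\log_2n)\cdot C_{OPT}.\qquad\square$$

Theorems 3.1.1 and 3.2.3 show that the deterministic competitive ratio in general metric spaces is $\Theta(\log n)$.

## 4 Other Models and Metric Spaces

We now allow the algorithm to adjust its clusters, and afterwards we restrict the space in which the adversary plays.

### 4.1 Flexible Clusters

In the Flexible-Cluster model, the algorithm only assigns each demand irrevocably to a group. At the end, a group costs $f$ plus the least radius of a ball containing it. The Fixed-Radius model, in which a cluster may move but not grow, lies between this model and ours. The offline optimum is the same in all three, so Theorem 3.2.3 applies to each. Our adversary also carries over.

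**Proposition 4.1.1.** *In the Flexible-Cluster model, every deterministic algorithm in $\ell_\infty^n$ has competitive ratio at least $H_n/8$ on $n$ demands.*

*Proof.* Use the same adversary with $s_i=2(f+D_i)$, where $D_i$ is the diameter of the group of $x_i$ just after $x_i$ joins it. If a later demand $x_j$ joins this group, then $D_j\ge d(x_i,x_j)\ge s_i$, and so $s_j\ge2s_i$. The steps associated with a group of final radius $r$ therefore sum to at most twice the last one, which gives at most $4(f+2r)\le8(f+r)$.

The derivation of (3.1) holds for any positive steps. Since $s_i\ge2f$, it yields $H_n\cdot C_{OPT}\le\sum_i s_i\le8\,C_{ALG}$. □

### 4.2 Trees and the Plane

The dimension in Theorem 3.1.1 grows with $n$. For ternary trees and the plane, we return to the Fixed-Cluster model and use the left-to-right adversary and the sum over scales of [6, 8, 9]. A direct count takes the place of the recurrence between levels. The result, and the idea of drawing the tree in the plane, are from [5, 6].

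**Theorem 4.2.1.** *Let $f=1$. Every deterministic algorithm has competitive ratio $\Omega(\log n)$ in each of the following spaces:*

1. *the complete ternary tree of height $K=\lfloor\log_3n\rfloor$ whose edges, from the leaves upwards, have lengths $1,a,a^2,\dots$, for any fixed $1<a<3$;*
2. *the Euclidean plane.*

*Proof.* Let $N=3^K$. A *$k$-block* is one of the consecutive intervals of $3^k$ integers that partition $\{0,\dots,N-1\}$. We first find points $z_0,\dots,z_{N-1}$ and constants $\alpha,\beta>0$, independent of $K$, such that
$$\alpha a^k\le d(z_x,z_y)\le\beta a^k\tag{4.1}$$
whenever $x\ne y$ and $k$ is the least integer for which $x,y$ share a $k$-block.

In the tree, take the leaves from left to right. The distance in (4.1) is then $2(1+a+\dots+a^{k-1})$.

In the plane, take $a=5/2$ and $v_0=(0,0)$, $v_1=(1,0)$, $v_2=(0,1)$. For $x$ with ternary expansion $\sum_j b_j3^j$, put $z_x=\sum_j a^jv_{b_j}$. The highest digit in which $x$ and $y$ differ contributes $a^{k-1}$ to the difference in some coordinate. The lower digits contribute less than $a^{k-1}/(a-1)=\frac23a^{k-1}$ to each coordinate. Thus (4.1) holds with $\alpha=2/15$ and $\beta=1$.

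Start with $x_1=0$. Present $z_{x_i}$, and let $x_{i+1}-1$ be the largest index of a point in the cluster to which it is assigned. Stop when $x_{m+1}=N$, and repeat the last demand until there are $n$ demands. The $m$ clusters are distinct, because their largest indices increase.

Put $\ell_i=x_{i+1}-x_i$ and $\gamma=\log_3a\in(0,1)$. By (4.1), we have $d(z_x,z_y)\ge\alpha|x-y|^\gamma$. The $i$-th cluster therefore costs at least $1+\frac\alpha2(\ell_i-1)^\gamma$, and so $C_{ALG}=\Omega\bigl(\sum_i\ell_i^\gamma\bigr)$.

For $0\le k\le K$, call a $k$-block *occupied* if it contains some $x_i$, and let $t_k$ be the number of occupied $k$-blocks. Opening one cluster for each gives $C_{OPT}\le(1+\beta)a^kt_k$. The intervals $[x_i,x_{i+1})$ partition the indices. Among the $k$-blocks meeting such an interval, only the first and the last can be occupied. Hence $3^kt_k\le\sum_i\min\{\ell_i,2\cdot3^k\}$, and summing over $k$ gives
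$$(K+1)\,C_{OPT}\le(1+\beta)\sum_{i=1}^m\sum_{k\ge0}\min\bigl\{\ell_i(a/3)^k,\;2a^k\bigr\}.$$
In the inner sum, the terms with $3^k\le\ell_i$ total at most $\frac{2a}{a-1}\ell_i^\gamma$, and the others total at most $\frac3{3-a}\ell_i^\gamma$. Consequently, $(K+1)\,C_{OPT}=O(C_{ALG})$. □

We leave open whether some deterministic algorithm achieves ratio $(1+o(1))H_n$ in every metric space.
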